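\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\seg}{\underline}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\MV}{V}

\title[Gaussian zonoids and signed sums of ellipsoids]{Gaussian zonoids and signed sums of ellipsoids: the optimal dimension-free rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mathis proved that the zonoid of a non-centered Gaussian vector agrees with an ellipsoid up to a factor $b_\infty\approx0.91$. We show that a Minkowski combination of $N$ ellipsoids, with coefficients of either sign, achieves the factor $1-20N^{-2}(\sqrt2-1)^N$ in every dimension. In dimension at least $N+2$, this error is optimal up to an absolute constant, and nonnegative coefficients cannot improve on $b_\infty$. The combination can be chosen convex at the cost of a polynomial factor in the error. We deduce estimates of arbitrary relative precision, by signed sums of the corresponding centered quantities, for expected absolute determinants with independent Gaussian columns and for expected numbers of zeros of non-degenerate Gaussian fields on relatively compact sets.
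\end{abstract}

\maketitle

\section{Introduction}

An integrable random vector $X\in\R^m$ determines a convex body $\EE\seg X$ with support function $u\mapsto\frac12\EE|\langle u,X\rangle|$. This is its \emph{Vitale zonoid}, after Richard A. Vitale, who expressed expected absolute determinants through its volume \cite{Vitale}. When $X$ is Gaussian, $\EE\seg X$ is called a \emph{Gaussian zonoid}. It is an ellipsoid if $X$ is centered. For an arbitrary mean, L\'eo Mathis \cite[Theorem~2.10]{Mathis} found an ellipsoid $\cE$ such that
\begin{equation}\label{eq:mathis}
b_\infty\cE\subset\EE\seg X\subset\cE,\qquad b_\infty\approx0.91 .
\end{equation}
This allowed him to compare non-centered Gaussian determinants and random fields with centered ones, losing a factor $b_\infty$ for each vector or field that is replaced.

No better choice of the ellipsoid removes this loss. Dmitry Ryabogin and Artem Zvavitch \cite{RZ} computed the Banach--Mazur distance from the ball to the limit body obtained when the mean goes to infinity, and it is about $1.10$ in every dimension $m\ge2$. However, the quantities in the applications are \emph{linear} in each support function. It is therefore natural to use combinations $\cC=c_1\cE_1+\dots+c_N\cE_N$ of ellipsoids with real coefficients. Inclusions are then read as inequalities of support functions, that is, as ordinary inclusions once the negative terms are moved to the other side (Definition~\ref{def:comb}). Throughout the paper we write
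\[
\rho:=\sqrt2-1 .
\]
Our main result says that the constant in \eqref{eq:mathis} then tends to $1$ geometrically, uniformly in the dimension, the mean and the covariance. The full statement is Theorem~\ref{thm:chain}.

\begin{mainthm}\label{A}
Let $N\ge3$. For every $m$ and every Gaussian vector $X\in\R^m$, there is a combination $\cC$ of $N$ ellipsoids, with real coefficients depending only on $N$, such that
\[
\Bigl(1-\frac{20\rho^N}{N^2}\Bigr)\cC\subset\EE\seg X\subset\cC .
\]
With the constant $(1+34\sqrt N\rho^N)^{-1}$ on the left, $\cC$ can be taken to be a convex body.
\end{mainthm}

For instance, the first statement replaces $0.91$ by $0.96$ with four ellipsoids, by $0.99$ with five and by $0.99997$ with ten. Both the exponential and the polynomial factor in its error are sharp, and the signs are needed; see Theorem~\ref{thm:lower} and Proposition~\ref{prop:positive}.

\begin{mainthm}\label{B}
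There is an absolute constant $c>0$ with the following property. Let $N\ge1$, $m\ge N+2$ and $0<b\le1$. Suppose that for each non-degenerate Gaussian vector $X\in\R^m$ some combination $\cC$ of $N$ ellipsoids satisfies $b\,\cC\subset\EE\seg X\subset\cC$. Then
\[
1-b\ge\frac{c\,\rho^N}{N^2}.
\]
If the coefficients are required to be nonnegative, then $b\le b_\infty$.
\end{mainthm}

In Theorem~\ref{B} both the ellipsoids and the coefficients may depend on $X$. We do not determine the best rate in a fixed dimension as $N\to\infty$. For convex combinations, our upper and lower bounds differ by a power of $N$.

The number $\sqrt2-1$ is known from a different problem. Jan-Erik Andersson \cite{Andersson} showed that it is the best geometric rate for approximating $e^{-x}$ on a half-line by rational functions with one repeated real pole, a scheme introduced by Saff, Sch\"onhage and Varga \cite{SSV}. Peter Borwein \cite{Borwein} treated arbitrary real poles, and Xue and Zhang \cite{XZ} recently gave a saddle point analysis of the associated Chebyshev coefficients. Our upper bound borrows from this circle of ideas the coalescing parameters and the choice of their scale. Our lower bound uses the classical device of a dual functional built from a Blaschke product. An Abel transform adapts it to ellipsoids, and a concavity argument controls the saddle point for every position of the zeros. No result on rational approximation is used in the proofs.

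Zakhar Kabluchko and Dmitry Zaporozhets \cite{KZ} identified the expected absolute determinant of $m$ independent centered Gaussian vectors with a multiple of a mixed volume of ellipsoids. For non-centered vectors, \cite[Theorem~3.2]{Mathis} gives such a formula up to the exponentially small factor $b_\infty^m$. Logarithmically many ellipsoids per column remove this factor, see Theorem~\ref{thm:det}.

\begin{mainthm}
Let $\Gamma\in\R^{m\times m}$ have independent Gaussian columns, let $0<\varepsilon<1$ and let $N\ge\log_2(34m/\varepsilon)$. There are convex bodies $\cC_1,\dots,\cC_m$, where $\cC_i$ is a signed combination of $N$ ellipsoids determined by the law of the $i$-th column, such that
\[
(1-\varepsilon)\,m!\MV(\cC_1,\dots,\cC_m)\le\EE|\det\Gamma|\le m!\MV(\cC_1,\dots,\cC_m).
\]
\end{mainthm}

Lastly we turn to Gaussian random fields (GRFs), using the zonoid section of Mathis and Michele Stecconi \cite{MS}. In \cite[Section~4]{Mathis}, a GRF of constant variance is compared with one centered GRF up to the factor $b_\infty$. Call a smooth GRF \emph{regular} if its value and differential at each point are jointly non-degenerate. Theorem~\ref{thm:fields} gives the following.

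\begin{mainthm}
Let $N\ge3$ and let $Z$ be the zero set of a regular GRF on an $m$-manifold. There are $N$ centered GRFs, with zero sets $\widetilde Z_j$, such that
\[
\Bigl(1-\frac{20\rho^N}{N^2}\Bigr)\widetilde n\le\EE\#(Z\cap\mathcal W\cap U)\le\widetilde n,
\qquad
\widetilde n:=\sum_{j=1}^Nc_j\,\EE\#(\widetilde Z_j\cap\mathcal W\cap U).
\]
Here the $c_j$ depend only on $N$, $U$ is any relatively compact open set, and $\mathcal W$ is the common zero set of any $m-1$ regular GRFs that are independent of each other and of the previous fields.
\end{mainthm}

\section{Gaussian zonoids and combinations of ellipsoids}

\subsection{Convex geometry}
Our reference for convexity is \cite{Schneider}. A \emph{convex body} is a nonempty compact convex set $K\subset\R^m$, and $h_K(u):=\max_{x\in K}\langle u,x\rangle$ is its support function. Support functions are exactly the sublinear functions. They add under Minkowski addition, and $K\subset L$ is equivalent to $h_K\le h_L$. By an \emph{ellipsoid} we mean a body with support function $\sqrt{u^tQu}$, with $Q$ positive semidefinite. The unit ball is $B_m$ and its volume is $\kappa_m$.

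The mixed volume is normalized by $\MV(K,\dots,K)=\vol_m(K)$. It is symmetric and continuous. For convex bodies $K_2,\dots,K_m$ there is a nonnegative measure $\mathsf S$ on the sphere such that, for all $K$,
\begin{equation}\label{eq:mv}
\MV(K,K_2,\dots,K_m)=\frac1m\int_{S^{m-1}}h_K\,\dd\mathsf S,
\end{equation}
see \cite[Section~5.1]{Schneider}. Thus it is monotone and linear in each support function.

\begin{definition}\label{def:comb}
A \emph{combination of $N$ ellipsoids} is an expression $\cC=\sum_{j=1}^Nc_j\cE_j$ with $c_j\in\R$. We put $h_\cC:=\sum_jc_jh_{\cE_j}$ and define inclusions involving $\cC$ by the corresponding inequalities of support functions. If $h_\cC$ is sublinear, we say that $\cC$ is \emph{convex} and identify it with the convex body it defines.
\end{definition}

If $\cC=\cC_+-\cC_-$, where $\cC_\pm$ are Minkowski sums of ellipsoids, then $b\,\cC\subset K\subset\cC$ amounts to the ordinary inclusions $b\,\cC_+\subset K+b\,\cC_-$ and $K+\cC_-\subset\cC_+$.

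\subsection{Gaussian vectors and reduction to the plane}
Let $\gamma$ be a standard Gaussian variable, and define
\[
\Psi(x,\sigma):=\EE|x+\sigma\gamma|,\qquad(x,\sigma)\in\R^2 .
\]
By convexity and the symmetry of $\gamma$,
\begin{equation}\label{eq:psi}
\max\bigl\{|x|,\sqrt{2/\pi}\,|\sigma|\bigr\}\le\Psi(x,\sigma)\le|x|+|\sigma| .
\end{equation}
In this notation, the constant of \cite{Mathis} is
\begin{equation}\label{eq:binf}
b_\infty=\min_{(x,\sigma)\ne0}\frac{\Psi(x,\sigma)}{\sqrt{x^2+2\sigma^2/\pi}} .
\end{equation}

Let $X\in\R^m$ be Gaussian with mean $\mu$ and covariance $\Sigma$, possibly degenerate. For $t>0$, let $\cE_t(X)$ be the Vitale zonoid of a \emph{centered} Gaussian vector with covariance $\Sigma+t\mu\mu^t$. It is an ellipsoid, and
\begin{equation}\label{eq:supp}
h_{\EE\seg X}(u)=\tfrac12\Psi\bigl(\langle u,\mu\rangle,\sqrt{u^t\Sigma u}\bigr),\qquad
h_{\cE_t(X)}(u)=\sqrt{\frac{u^t\Sigma u+t\langle u,\mu\rangle^2}{2\pi}} .
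\end{equation}
We call \emph{planar $N$-sum} a function
\[
H(x,\sigma)=\sum_{j=1}^Nc_j\sqrt{\alpha_jx^2+\beta_j\sigma^2},\qquad c_j\in\R,\quad\alpha_j,\beta_j\ge0 .
\]

\begin{lemma}[Reduction to the plane]\label{lem:plane}
Let $0<b\le1$.
\begin{enumerate}
\item Suppose that $H(x,\sigma)=\sqrt{2/\pi}\sum_jc_j\sqrt{t_jx^2+\sigma^2}$ satisfies $bH\le\Psi\le H$. Then for every Gaussian vector $X$, the combination $\cC=\sum_jc_j\cE_{t_j}(X)$ satisfies $b\,\cC\subset\EE\seg X\subset\cC$. If $H$ is convex, so is $\cC$.
\item Let $m\ge N+2$. Suppose that for every non-degenerate Gaussian vector $X\in\R^m$ there is a combination $\cC$ of $N$ ellipsoids with $b\,\cC\subset\EE\seg X\subset\cC$. Then for every $b'\in(0,b)$ there is a planar $N$-sum $H$ with $b'H\le\Psi\le H$. Its coefficients are nonnegative if those of the combinations are.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By \eqref{eq:supp}, $2h_\cC(u)=H(|\langle u,\mu\rangle|,\sqrt{u^t\Sigma u})$, which gives the inclusions. If $H$ is convex, it is nondecreasing in each variable on $[0,\infty)^2$, because it is even in each variable. Its composition with two seminorms is then sublinear.

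(2) Take $X=(1+\xi_1/s,\xi_2,\dots,\xi_m)$, where $\xi$ is a standard Gaussian vector and $s>0$. Let $Q_1,\dots,Q_N$ be the matrices of the ellipsoids of $\cC$. Since $m\ge N+2$, some unit vector $v$ is orthogonal to $e_1,Q_1e_1,\dots,Q_Ne_1$. Then $H(x,\sigma):=2h_\cC(xe_1+\sigma v)$ is a planar $N$-sum. By Jensen's inequality and \eqref{eq:psi},
\[
\Psi(x,\sigma)\le2h_{\EE\seg X}(xe_1+\sigma v)\le\Psi(x,\sigma)+|x|/s\le(1+1/s)\Psi(x,\sigma).
\]
Hence $b(1+1/s)^{-1}H\le\Psi\le H$, and we take $s$ large.
\end{proof}

We first rule out ordinary Minkowski sums. For a single ellipsoid, the exact obstruction is due to \cite{RZ}.

\begin{proposition}[Signs are necessary]\label{prop:positive}
If the hypothesis of Lemma~\ref{lem:plane}(2) holds with nonnegative coefficients, then $b\le b_\infty$.
\end{proposition}

\begin{proof}
Take $b'$ and $H$ as in that lemma. The triangle inequality in $\R^2$ and $H\ge\Psi$ give
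\[
H(x,\sigma)\ge\sqrt{x^2H(1,0)^2+\sigma^2H(0,1)^2}\ge\sqrt{x^2+2\sigma^2/\pi}.
\]
Since $b'H\le\Psi$, \eqref{eq:binf} yields $b'\le b_\infty$.
\end{proof}

\subsection{The inclusion chain}
The plan is to stretch the plane by a factor of order $\sqrt N$ and to truncate the Fourier series of $\Psi$. Fix $N\ge3$, and put
\[
L:=(\sqrt2N)^{1/2},\qquad\zeta:=\gamma/L,\qquad g(\theta):=\EE|\sin\theta+\zeta\cos\theta| .
\]
For $R\ge0$ we have
\begin{equation}\label{eq:polar}
\Psi(LR\sin\theta,R\cos\theta)=LR\,g(\theta).
\end{equation}
Write $\sin\theta+\zeta\cos\theta=\sqrt{1+\zeta^2}\sin(\theta+\arctan\zeta)$. The Fourier series of $|\sin|$ and the symmetry of $\zeta$ give
\begin{equation}\label{eq:fourier}
g(\theta)=\frac2\pi I_0-\frac4\pi\sum_{k\ge1}\frac{I_k\cos2k\theta}{4k^2-1},\qquad
I_k:=\EE\bigl[\sqrt{1+\zeta^2}\,\omega(\zeta)^k\bigr]\in\R,
\end{equation}
where $\omega(z):=(1+iz)/(1-iz)$.

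\begin{lemma}[Fourier tail]\label{lem:tail}
We have $J:=\sum_{k\ge N}(k-N+1)|I_k|<15\rho^N$.
\end{lemma}

\begin{proof}
The integrand of the Gaussian integral $I_k$ is holomorphic for $|\operatorname{Im}z|<1$. We move the line of integration to $z=x+ix_*$, where $x_*:=1/\sqrt2$. On this line put
\[
\nu:=x^2+\tfrac32,\qquad p:=|1+iz|^2=\nu-\sqrt2,\qquad q:=|1-iz|^2=\nu+\sqrt2 .
\]
Then $|\omega|=\sqrt{p/q}<1$, and summing over $k$ gives
\begin{equation}\label{eq:J}
J\le\frac L{\sqrt{2\pi}}\int_\R D(x)\,|\omega|^Ne^{-L^2(x^2-1/2)/2}\,\dd x,\qquad
D(x):=\frac{(pq)^{1/4}}{(1-|\omega|)^2}.
\end{equation}

The derivative of $\log|\omega|-x$ is $-(pq-2\sqrt2x)/(pq)$. The polynomial $pq-2\sqrt2x=x^4+3x^2-2\sqrt2x+\frac14$ is convex, is positive at $0$, and vanishes with positive derivative at $x_*$. So the maximum of $\log|\omega|-x$ on $[0,\infty)$ is attained at $0$ or at $x_*$. The two values are $2\log\rho$ and $\log\rho-x_*$, and the second is larger. Hence $|\omega|\le\rho e^{|x|-x_*}$. As $L^2/2=N/\sqrt2$, this gives
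\begin{equation}\label{eq:gauss}
|\omega|^Ne^{-L^2(x^2-1/2)/2}\le\rho^Ne^{-L^2(|x|-x_*)^2/2}.
\end{equation}

Next, $(q-p)^2=8$, $(\sqrt p+\sqrt q)^2\le4\nu$ and $(pq)^{1/4}\le\sqrt\nu\le(\nu+2)/(2\sqrt2)$. Therefore
\[
D(x)=\frac{(pq)^{1/4}q(\sqrt p+\sqrt q)^2}8\le\frac{\nu(\nu+2)(\nu+\sqrt2)}{4\sqrt2}\le\frac{x^6+8x^4+20x^2+15.3}{4\sqrt2}.
\]
The variance of $\zeta$ is at most $1/(3\sqrt2)$, so the moments of $x_*+\zeta$ of orders $2$, $4$, $6$ are at most $0.74$, $1.13$, $2.5$. By \eqref{eq:J} and \eqref{eq:gauss},
\[
J\le2\rho^N\,\EE D(x_*+\zeta)\le\frac{2\cdot42}{4\sqrt2}\,\rho^N<15\rho^N.\qedhere
\]
\end{proof}

\begin{theorem}[Inclusion chain with $N$ ellipsoids]\label{thm:chain}
Let $N\ge3$, $\varepsilon_N:=20N^{-2}\rho^N$ and $\delta_N:=34\sqrt N\rho^N$. There are numbers $c_j,c_j'\in\R$ and $t_j,t_j'>0$, $1\le j\le N$, depending only on $N$, such that the following hold for every Gaussian vector $X$ in every dimension.
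\begin{enumerate}
\item The combination $\cC(X):=\sum_jc_j\cE_{t_j}(X)$ satisfies
\[
(1-\varepsilon_N)\,\cC(X)\subset\EE\seg X\subset\cC(X).
\]
\item The combination $\cC'(X):=\sum_jc'_j\cE_{t'_j}(X)$ is convex and satisfies
\[
(1+\delta_N)^{-1}\cC'(X)\subset\EE\seg X\subset\cC'(X).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $E_\tau(\theta):=\sqrt{\cos^2\theta+\tau\sin^2\theta}$. Let $\mathcal F$ be the set of real linear combinations of $N$ functions $E_\tau$ with $\tau>0$. Let $\mathcal P$ be the span of $\cos2k\theta$, $0\le k<N$, which is also the span of $\sin^{2k}\theta$, $0\le k<N$.

The $k$-th derivative of $E_\tau$ in $\tau$ at $\tau=1$ is a nonzero multiple of $\sin^{2k}\theta$. Replace these derivatives by difference quotients on the common nodes $1,1+h,\dots,1+(N-1)h$, and let $h\to0$. This shows that every element of $\mathcal P$ is a $C^2$ limit of elements of $\mathcal F$.

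For $F\in\mathcal F$, the function $H$ defined by $H(LR\sin\theta,R\cos\theta)=LR\,F(\theta)$ has the form required in Lemma~\ref{lem:plane}(1). It is convex if $F''+F\ge0$. By \eqref{eq:polar}, it remains to compare $g$ with suitable elements of $\mathcal F$. Let $P_0\in\mathcal P$ be the sum of the terms with $k<N$ in \eqref{eq:fourier}.

(1) Since $g$ is small near $\theta=0$, we correct $P_0$ so that the error vanishes there:
\[
P_1:=P_0-\frac4\pi\Bigl(\sum_{k\ge N}\frac{I_k}{4k^2-1}\Bigr)\cos2(N-1)\theta\in\mathcal P .
\]
We have $|\cos2k\theta-\cos2(N-1)\theta|\le2(k-N+1)|\sin\theta|$ and $|\sin\theta|\le g(\theta)$. By Lemma~\ref{lem:tail} and $4N^2-1\ge\frac{35}9N^2$,
\[
|g-P_1|\le\frac{8J}{\pi(4N^2-1)}\,g\le9.9\,N^{-2}\rho^Ng .
\]
As $\min g>0$, some $F_1\in\mathcal F$ satisfies $|g-F_1|\le\frac12\varepsilon_Ng$. Then $F:=F_1/(1-\frac12\varepsilon_N)$ satisfies $(1-\varepsilon_N)F\le g\le F$.

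(2) By Lemma~\ref{lem:tail}, $g$ is $C^2$. Also $g''+g\ge0$, because $g$ is the restriction of a support function to the unit circle. From \eqref{eq:fourier},
\[
|(g-P_0)''+(g-P_0)|\le\frac4\pi J<20\rho^N,\qquad|g-P_0|\le\frac{4J}{35\pi}<\rho^N .
\]
Thus $P_2:=P_0+20\rho^N$ satisfies $P_2''+P_2>0$ and $g<P_2<g+21\rho^N$. By \eqref{eq:psi}, $\sin^2\theta\le g^2$ and $\cos^2\theta\le\frac\pi2L^2g^2$. Hence $1/g\le(1+\frac\pi2L^2)^{1/2}\le1.6\sqrt N$, and so $g<P_2<(1+\delta_N)g$. These strict inequalities, and $P_2''+P_2>0$, persist for any $F\in\mathcal F$ close enough to $P_2$ in $C^2$.
\end{proof}

\subsection{Optimality}
The lower bound rests on an integral of a Gaussian against a Blaschke product whose zeros encode the ellipsoids. We begin by locating its saddle point.

For a list $A=(a_1,\dots,a_n)$ of positive numbers, $n\ge1$, and $z=x+iy$ with $y\ge0$, put
\[
\Pi_A(z):=\prod_{j=1}^n\frac{z-ia_j}{z+ia_j},\qquad f_A(z):=e^{-z^2}\Pi_A(z),
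\]
\[
p_j:=x^2+(y-a_j)^2,\quad q_j:=x^2+(y+a_j)^2,\quad w_j:=\frac{2ya_j}{p_jq_j},\quad S:=\sum_jw_j .
\]
Let $\ell_A(x,y):=\log|f_A(z)|=y^2-x^2-\frac12\sum_j\log(q_j/p_j)$. Since $q_j-p_j=4ya_j$, away from the zeros of $f_A$ we have
\begin{equation}\label{eq:grad}
\frac{\partial\ell_A}{\partial(x^2)}=S-1,\qquad
y\,\frac{\partial\ell_A}{\partial y}=2y^2-\sum_jw_j(x^2-y^2+a_j^2).
\end{equation}
Moreover, for $x,y,a>0$, the inequality $|z|^2+a^2\ge2a|z|$ gives
\begin{equation}\label{eq:ray}
\Bigl|\frac{z-ia}{z+ia}\Bigr|\ge\Bigl(\frac{|z|-y}{|z|+y}\Bigr)^{1/2}=\frac x{|z|+y}.
\end{equation}
In particular $\ell_A(y,y)\ge n\log\rho$ whatever the $a_j$ are. This is where the rate comes from.

For fixed $y>0$, $S$ decreases strictly to $0$ as $x^2$ grows. So $\ell_A(\cdot,y)$ has a unique maximizer on $[0,\infty)$. At this maximizer $S\le1$, with equality if the maximizer is positive. Put $\Lambda_A(y):=\max_x\ell_A(x,y)$.

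\begin{lemma}[The saddle point]\label{lem:saddle}
The function $\Lambda_A$ attains its minimum $v_A$ on $[0,\infty)$ at some $y_0\in(0,\sqrt{2n})$. Let $x_0\ge0$ be the corresponding maximizer. Then $z_0:=x_0+iy_0$ satisfies $f_A'(z_0)=0$, and:
\begin{enumerate}
\item at $z_0$ we have $S\le1$ and $\sum_jw_ja_j^2\le3y_0^2-x_0^2$, so that $x_0^2\le3y_0^2$;
\item $v_A\ge-10y_0^2$;
\item for $x\in\R$ and $d:=|x^2-x_0^2|$, we have $\displaystyle\ell_A(x,y_0)\le v_A-\frac{d^2}{2(8y_0^2+d)}$.
\end{enumerate}
We call such a point $z_0$ a \emph{saddle} of $A$.
\end{lemma}

\begin{proof}
The function $\Lambda_A$ is continuous and $\Lambda_A(0)=0$. It is negative for small $y>0$. Indeed $\ell_A\le y^2-1$ for $|x|\ge1$, and $\ell_A\le y^2-2ya_1/q_1$ for $|x|\le1$. By \eqref{eq:ray},
\[
\Lambda_A(y)\ge\ell_A(y/2,y)\ge\tfrac34y^2-n\log(2+\sqrt5),
\]
which is positive for $y^2\ge2n$. This gives $y_0$. Since the maximizer is unique, the envelope theorem shows that $\Lambda_A$ is differentiable on $(0,\infty)$, with derivative $\partial_y\ell_A$ evaluated at the maximizer. So both partial derivatives of $\ell_A$ vanish at $z_0$, and $f_A'(z_0)=0$.

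From now on $p_j,q_j,w_j$ are evaluated at $z_0$. By \eqref{eq:grad}, $\sum_jw_ja_j^2=2y_0^2+S(y_0^2-x_0^2)$ at $z_0$. Either $S=1$, or $x_0=0$ and $S\le1$. In both cases (1) follows. Since $q_j\le x_0^2+2y_0^2+2a_j^2$, we deduce
\begin{equation}\label{eq:wq}
\sum_jw_jq_j\le8y_0^2 .
\end{equation}
As $\frac12\log(q_j/p_j)\le(q_j-p_j)/(2p_j)=w_jq_j$, we get $v_A\ge y_0^2-x_0^2-8y_0^2\ge-10y_0^2$. This is (2).

Suppose that $x^2=x_0^2+d$ with $d>0$. The function $q\mapsto q/(q+d)$ is concave, increasing, and zero at $0$. By $\sum_jw_j\le1$ and \eqref{eq:wq},
\[
S(x,y_0)\le\sum_jw_j\frac{q_j}{q_j+d}\le1-\frac d{8y_0^2+d}.
\]
Suppose instead that $0<x^2=x_0^2-d$. Then $\sum_jw_j=1$, and Jensen's inequality gives
\[
S(x,y_0)\ge\sum_jw_j\Bigl(1+\frac d{q_j}\Bigr)\ge1+\frac d{8y_0^2}.
\]
Integrating \eqref{eq:grad}, we find in both cases $v_A-\ell_A(x,y_0)\ge\int_0^d\frac{s\,\dd s}{8y_0^2+s}$. This implies (3), the case $x=0$ following by continuity of $|f_A|$.
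\end{proof}

Laplace's method may degenerate when the saddle is near the imaginary axis. In that case $v_A$ is much larger than $n\log\rho$, and we can spend the surplus on extra zeros that push the saddle away.

\begin{lemma}[Moving the saddle]\label{lem:move}
There are absolute constants $c_0>0$ and $N_0$ such that every list $A$ of length $N\ge N_0$ extends to a list $A'$ of length at most $2N$ that satisfies $v_{A'}\ge N\log\rho$ and has a saddle with real part at least $c_0\sqrt N$.
\end{lemma}

\begin{proof}
\emph{Case 1: $v_A<N\log\rho+N/640$.} Let $x_0+iy_0$ be a saddle of $A$. As $v_A<-N/2$, Lemma~\ref{lem:saddle}(2) gives $y_0^2>N/20$. If $x_0\le y_0/2$, then Lemma~\ref{lem:saddle}(3) at $x=y_0$, where $\frac34y_0^2\le d\le y_0^2$, gives
\[
v_A\ge\ell_A(y_0,y_0)+\frac{y_0^2}{32}>N\log\rho+\frac N{640},
\]
a contradiction. So $x_0>\sqrt{N/80}$, and we take $A'=A$.

\emph{Case 2: $v_A\ge N\log\rho+N/640$.} Fix absolute constants $\eta,\delta\in(0,1)$ with $4\eta^2+\delta\log(3/\eta)\le1/640$. Put $n':=\lfloor\delta N\rfloor$, so that $n'\ge\delta N/2$ for large $N$. Let $A'$ consist of $A$ and the \emph{new points} $2l\sqrt N/n'$, $1\le l\le n'$. Let $x_1+iy_1$ be a saddle of $A'$. Then $y_1\le2\sqrt N$ and $x_1^2\le12N$.

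Let $x^*\ge0$ maximize $\ell_A(\cdot,y_1)$, and put $x:=\max\{x^*,\eta y_1\}$. Since $\partial\ell_A/\partial(x^2)\ge-1$, we have $\ell_A(x,y_1)\ge v_A-\eta^2y_1^2$. By \eqref{eq:ray}, each new factor has modulus at least $\eta/3$ at $x+iy_1$. Hence
\[
v_{A'}\ge\ell_{A'}(x,y_1)\ge v_A-4\eta^2N-\delta N\log(3/\eta)\ge N\log\rho .
\]

We now evaluate $p_j,q_j,w_j$ at $x_1+iy_1$. At least $n'/2$ new points lie in $[\sqrt N,2\sqrt N]$, and for these $p_j\le q_j\le28N$. By Lemma~\ref{lem:saddle}(1),
\[
3y_1^2\ge\sum_jw_ja_j^2\ge\frac{n'y_1N^{3/2}}{(28N)^2}.
\]
So $y_1\ge c_1\sqrt N$ for an absolute constant $c_1>0$.

Choose $0<c_0<\min\{c_1/2,\delta/80\}$, put $r:=c_0\sqrt N$, and suppose that $x_1\le r$. For large $N$, the interval $[y_1-r,y_1]$ contains at least $c_0\delta N/8$ new points. For each of them $a_j\ge y_1/2$, $p_j\le2r^2$ and $q_j\le5y_1^2$, so $w_j\ge1/(10r^2)$. Then $S\ge\delta/(80c_0)>1$, which contradicts Lemma~\ref{lem:saddle}(1). Thus $x_1>c_0\sqrt N$. The same $c_0$ works in Case 1.
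\end{proof}

In the rest of this subsection, $c$ and $C$ denote positive absolute constants that may change from line to line, and the constants in $O(\cdot)$ are absolute.

\begin{lemma}[A test function]\label{lem:test}
For $N$ larger than an absolute constant and any $a_1,\dots,a_N>0$, there is a continuous function $T:(0,\infty)\to\mathbb C$ such that:
\begin{enumerate}
\item $\int_0^\infty(1+r)|T(r)|\,\dd r\le CN^2$;
\item $\int_0^\infty h(r)T(r)\,\dd r=0$ when $h(r)$ is $1$, $r$ or $\sqrt{r^2+a_j^2}$, $1\le j\le N$;
\item $\bigl|\int_0^\infty\Psi(r,1/\sqrt2)\,T(r)\,\dd r\bigr|\ge c\rho^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $A'$ and its saddle $z_0=x_0+iy_0$ from Lemma~\ref{lem:move}. Write $\Pi=\Pi_{A'}$ and $f=f_{A'}$. Then $|f(z_0)|\ge\rho^N$ and, by Lemma~\ref{lem:saddle}, $c\sqrt N\le x_0,y_0\le C\sqrt N$. With $u_0:=z_0/\sqrt N$, define
\[
\chi(u):=\frac{u^2(u+\overline{u_0})}{(u+i)^5},\qquad
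G(z):=\Pi(z)\,\chi\Bigl(\frac z{\sqrt N}\Bigr),\qquad
W(r):=r\int_{-1}^1\frac{G(rw)}{\sqrt{1-w^2}}\,\dd w ,
\]
and put $T:=W''$.

(1) Let $\Theta:=z\frac{\dd}{\dd z}$. We work in the closed upper half-plane. Each factor $\phi=(z-ia)/(z+ia)$ satisfies
\[
|\phi|\le1,\qquad|\Theta\phi|=\frac{2a|z|}{|z+ia|^2}\le1,\qquad\Theta^2\phi=-\phi\,\Theta\phi .
\]
So $|\Theta^l\Pi|\le(2N)^l$ for $l=0,1,2$. As $|\Pi|\le1$, Cauchy's estimates also give $|\Theta^l\Pi(re^{i\vartheta})|\le C(\sin\vartheta)^{-l}$ for $0<\vartheta<\pi$. Moreover $|\Theta^l\chi(u)|\le C\psi(|u|)$, where $\psi(s):=s^2/(1+s)^4$. Therefore
\[
|\Theta^lG(re^{i\vartheta})|\le C\min\{N,1/\sin\vartheta\}^2\,\psi(r/\sqrt N),\qquad l=0,1,2 .
\]
The quantities $W/r$, $W'$ and $rW''$ are the integrals of $G$, $(1+\Theta)G$ and $\Theta(1+\Theta)G$, evaluated at $rw$, against $(1-w^2)^{-1/2}\dd w$. Deform $[-1,1]$ into the upper unit semicircle $w=e^{i\vartheta}$, on which $|1-w^2|=2\sin\vartheta$. Since
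\[
\int_0^\pi\min\{N,1/\sin\vartheta\}^2(\sin\vartheta)^{-1/2}\,\dd\vartheta\le CN^{3/2},
\]
we obtain
\begin{equation}\label{eq:W}
|W(r)|/r+|W'(r)|+r|W''(r)|\le CN^{3/2}\psi(r/\sqrt N).
\end{equation}
Multiplying by $(1+r)/r$ and integrating gives (1).

(2) Let $h$ be one of the functions in (2) or (3). It is smooth on $[0,\infty)$, $h'$ is bounded, and $h''(r)$ decays at least like $r^{-3}$. Integrate by parts twice; the boundary terms vanish by \eqref{eq:W}. Reading $r$ as a polar coordinate in the plane, we get
\begin{equation}\label{eq:abel}
\int_0^\infty hT\,\dd r=\int_0^\infty h''W\,\dd r=\frac12\iint_{\R^2}h''\bigl(\sqrt{x^2+y^2}\bigr)\,G(x)\,\dd x\,\dd y .
\end{equation}
This vanishes for $h=1$ and $h=r$. For $h=\sqrt{r^2+a_j^2}$ we have $h''=a_j^2(r^2+a_j^2)^{-3/2}$. Integrating in $y$ and using the residue theorem, \eqref{eq:abel} becomes
\[
a_j^2\int_\R\frac{G(x)}{x^2+a_j^2}\,\dd x=\pi a_jG(ia_j)=0 .
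\]

(3) For $h(r)=\Psi(r,1/\sqrt2)$ we have $h''=\frac2{\sqrt\pi}e^{-r^2}$. So \eqref{eq:abel} equals
\[
I:=\int_\R e^{-x^2}G(x)\,\dd x=\int_\R f(x+iy_0)\,\chi\Bigl(\frac{x+iy_0}{\sqrt N}\Bigr)\dd x .
\]
Put $s:=|x|-x_0$. Then $|x^2-x_0^2|\ge\max\{x_0|s|,s^2\}$, and Lemma~\ref{lem:saddle}(3) gives
\begin{equation}\label{eq:dom}
|f(x+iy_0)|\le|f(z_0)|\,e^{-c_2s^2}
\end{equation}
with an absolute constant $c_2>0$. We have $|\chi'|\le C$ in the upper half-plane, and $\chi(-\overline{u_0})=0$. So the factor $\chi$ in $I$ is $O(|s|/\sqrt N)$ for $x<0$, and is $\chi(u_0)+O(|s|/\sqrt N)$ for $x>0$. Thus
\[
\frac I{f(z_0)}=\chi(u_0)\int_{-x_0}^\infty\frac{f(z_0+s)}{f(z_0)}\,\dd s+O(N^{-1/2}).
\]

There are at most $2N$ zeros and $2N$ poles of $f$, all on the imaginary axis. Hence $\lambda:=(\log f)''(z_0)$ satisfies $|\lambda|\le C$, and $|(\log f)'''(z_0+s)|\le CN^{-1/2}$ for $|s|\le x_0/2$. Also $f'(z_0)=0$, and \eqref{eq:dom} forces $\operatorname{Re}\lambda\le-2c_2$. Taylor's formula and the inequality $|e^\alpha-e^\beta|\le|\alpha-\beta|\max\{|e^\alpha|,|e^\beta|\}$ give, for real $s$ with $|s|\le x_0/2$,
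\[
\Bigl|\frac{f(z_0+s)}{f(z_0)}-e^{\lambda s^2/2}\Bigr|\le CN^{-1/2}|s|^3e^{-c_2s^2}.
\]
On the remaining ranges of integration, each of the two functions contributes $O(e^{-cN})$. Consequently
\[
|I|/|f(z_0)|=|\chi(u_0)|\sqrt{2\pi/|\lambda|}+O(N^{-1/2}).
\]
Finally $|\chi(u_0)|\ge c$, because $c_0\le\operatorname{Re}u_0\le|u_0|\le C$. So $|I|\ge c|f(z_0)|\ge c\rho^N$ for large $N$.
\end{proof}

\begin{theorem}[Optimality of the rate]\label{thm:lower}
There is an absolute constant $c>0$ such that, for every $N\ge1$, the hypothesis of Lemma~\ref{lem:plane}(2) implies $1-b\ge cN^{-2}\rho^N$.
\end{theorem}

\begin{proof}
We may assume $b>1/2$. Let $1/2<b'<b$, and take a planar $N$-sum $H$ with $b'H\le\Psi\le H$. By \eqref{eq:psi},
\[
0\le(H-\Psi)(r,1/\sqrt2)\le2(1-b')(1+r),\qquad r>0 .
\]
The function $H(r,1/\sqrt2)$ lies in the span of $1$, $r$ and $\sqrt{r^2+a_j^2}$, $1\le j\le N$, for some $a_j>0$. For large $N$, integration against the function $T$ of Lemma~\ref{lem:test} gives $c\rho^N\le C(1-b')N^2$. Now let $b'\to b$. The finitely many remaining values of $N$ are covered by decreasing $c$, since a planar $N$-sum is also a planar $N'$-sum for every $N'\ge N$.
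\end{proof}

Together with Proposition~\ref{prop:positive}, this proves Theorem~\ref{B}.

\section{Application to Gaussian determinants}

We use the following extension of Vitale's formula, due to Ilya Molchanov and Florian Wespi \cite[Theorem~2.1]{MW}, in the form given in \cite[Lemma~3.1]{Mathis}. If $\Gamma\in\R^{m\times k}$, $1\le k\le m$, has independent integrable columns $X_1,\dots,X_k$, then
\begin{equation}\label{eq:MW}
\EE\sqrt{\det(\Gamma^t\Gamma)}=\frac{m!}{(m-k)!\,\kappa_{m-k}}\MV\bigl(\EE\seg{X_1},\dots,\EE\seg{X_k},B_m[m-k]\bigr),
\end{equation}
where $B_m[m-k]$ stands for $m-k$ copies of the ball.

\begin{theorem}[Determinant estimates of arbitrary precision]\label{thm:det}
Let $\Gamma\in\R^{m\times k}$, $1\le k\le m$, have independent Gaussian columns $X_1,\dots,X_k$. Let $N\ge3$, let $\cC'(X_i)$ be the convex bodies of Theorem~\ref{thm:chain}(2), and put
\[
D_N:=\frac{m!}{(m-k)!\,\kappa_{m-k}}\MV\bigl(\cC'(X_1),\dots,\cC'(X_k),B_m[m-k]\bigr).
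\]
Then
\[
(1+\delta_N)^{-k}D_N\le\EE\sqrt{\det(\Gamma^t\Gamma)}\le D_N .
\]
If $0<\varepsilon<1$ and $N\ge\log_2(34k/\varepsilon)$, the factor on the left is at least $1-\varepsilon$. Moreover,
\[
D_N=\sum_{\mathbf j\in\{1,\dots,N\}^k}c'_{j_1}\cdots c'_{j_k}\,\EE\sqrt{\det(\Gamma_{\mathbf j}^t\Gamma_{\mathbf j})},
\]
where $\Gamma_{\mathbf j}$ has independent centered Gaussian columns with covariances $\Sigma_i+t'_{j_i}\mu_i\mu_i^t$, and $\mu_i,\Sigma_i$ are the mean and covariance of $X_i$.
\end{theorem}

\begin{proof}
Since the $\cC'(X_i)$ are convex bodies, we can use monotonicity of the mixed volume in one argument after another. With \eqref{eq:MW}, this gives the two inequalities. We have $\sqrt N(2\rho)^N\le1$ for $N\ge3$, since this holds at $N=3$ and the sequence decreases from there. So $\delta_N\le34\cdot2^{-N}$, and $(1+\delta_N)^{-k}\ge1-k\delta_N\ge1-\varepsilon$ under the stated condition. For the last formula, expand each argument by \eqref{eq:mv} and apply \eqref{eq:MW} to $\Gamma_{\mathbf j}$.
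\end{proof}

\begin{remark}
The last sum has $N^k$ terms, and we give no bound on the size of the coefficients. The theorem is a comparison with the centered case, and is not a claim about efficient computation.
\end{remark}

\section{Zero sets of Gaussian random fields}

Let $M$ be a Riemannian manifold of dimension $m$. A GRF on $M$ is an almost surely smooth random function with Gaussian finite-dimensional distributions. Its mean and covariance are then smooth.

\begin{definition}[Zonoid section]
A GRF $X$ is \emph{regular} if, for every $p\in M$, the Gaussian vector $(X(p),\dd_pX)\in\R\times T_p^*M$ is non-degenerate. In that case, let $\varrho(p)$ be the density of $X(p)$ at $0$, and let $Y_p\in T^*_pM$ be a Gaussian vector with the law of $\dd_pX$ conditioned on $X(p)=0$. The (centered) \emph{zonoid section} of $X$, introduced in \cite{MS}, is $\zeta_X(p):=\varrho(p)\,\EE\seg{Y_p}$.
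\end{definition}

The perturbations $\varphi+\tau Y$, $\tau>0$, studied in \cite[Section~4]{Mathis} are regular. We need the following case of \cite[Proposition~4.11 and Corollary~7.2]{MS}. If $X_1,\dots,X_m$ are independent regular GRFs with zero sets $Z_1,\dots,Z_m$, and $U\subset M$ is open, then
\begin{equation}\label{eq:KR}
\EE\#(Z_1\cap\dots\cap Z_m\cap U)=m!\int_U\MV\bigl(\zeta_{X_1}(p),\dots,\zeta_{X_m}(p)\bigr)\,\dd M(p).
\end{equation}

\begin{theorem}[Comparison with $N$ centered fields]\label{thm:fields}
Let $N\ge3$, and let $c_j$ and $\varepsilon_N$ be as in Theorem~\ref{thm:chain}. For every regular GRF $X$ with zero set $Z$, there are centered regular GRFs $\widetilde X_1,\dots,\widetilde X_N$ of unit variance, with zero sets $\widetilde Z_j$, that have the following property. Let $W_1,\dots,W_{m-1}$ be regular GRFs, independent of each other and of $X,\widetilde X_1,\dots,\widetilde X_N$, and let $\mathcal W$ be their common zero set. Then, for every relatively compact open set $U\subset M$,
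\[
(1-\varepsilon_N)\,\widetilde n\le\EE\#(Z\cap\mathcal W\cap U)\le\widetilde n,\qquad
\widetilde n:=\sum_{j=1}^Nc_j\,\EE\#(\widetilde Z_j\cap\mathcal W\cap U).
\]
\end{theorem}

\begin{proof}
Let $\mu_p$ and $\Sigma_p$ be the mean and covariance of $Y_p$. By the Gaussian regression formulas they are smooth in $p$, and $\Sigma_p$ is a positive definite form on $T_pM$. So
\[
g_j:=2\pi\varrho^2\,(\Sigma+t_j\,\mu\otimes\mu)
\]
is a smooth Riemannian metric. As in \cite{Mathis}, we realize it by a centered field. Take an isometric embedding $\iota:(M,g_j)\to\R^n$, which exists by \cite{Nash}, and put
\[
\widetilde X_j:=\frac1{\sqrt n}\sum_{l=1}^n\bigl(\gamma_l\cos(\sqrt n\,\iota_l)+\gamma_l'\sin(\sqrt n\,\iota_l)\bigr),
\]
where the $\gamma_l,\gamma_l'$ are independent standard Gaussian variables. Then $\widetilde X_j(p)$ is standard Gaussian and independent of $\dd_p\widetilde X_j$, whose covariance is $g_j$. Hence $\widetilde X_j$ is regular, and $\zeta_{\widetilde X_j}(p)$ has support function $\frac1{2\pi}\sqrt{g_j(u,u)}$. By \eqref{eq:supp}, this means $\zeta_{\widetilde X_j}(p)=\varrho(p)\,\cE_{t_j}(Y_p)$. Theorem~\ref{thm:chain}(1) now gives
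\[
(1-\varepsilon_N)\sum_jc_j\zeta_{\widetilde X_j}(p)\subset\zeta_X(p)\subset\sum_jc_j\zeta_{\widetilde X_j}(p).
\]
Apply \eqref{eq:mv} with the bodies $\zeta_{W_1}(p),\dots,\zeta_{W_{m-1}}(p)$, and integrate over $U$. Each integral is finite, because the zonoid sections are continuous and $\overline U$ is compact. Formula \eqref{eq:KR} completes the proof.
\end{proof}

\end{document}
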